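\documentclass[12pt,a4paper]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{float}
\usepackage{tikz}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\per}{per}

\title{Minimal Perimeter Triangle in a Nonconvex Quadrangle:\\
\textit{A Short Proof by Two Reflections}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Fagnano's problem of 1775 asks for the shortest triangle inscribed in an acute-angled triangle, and its answer is the orthic triangle. In 2026, Nath and Choudhary solved the analogous problem for a quadrangle with one reflex and three acute angles, by examining nine configurations of a competing triangle. This paper gives a short proof of their theorem, uniqueness included, in which one chain of inequalities handles every competitor. We observe that Fej\'er's reflection argument still works when two sides of the triangle are enlarged to lines and the third to a half-plane, and that these three sets contain the sides of the quadrangle. The proof does not assume Fagnano's theorem. It also gives the exact value of the minimal perimeter.
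\end{abstract}

\section{Introduction}

Reflection is one of the oldest tools of geometric optimization. In \textit{Heron's problem}, a path between two points must touch a given line, and one reflection turns the shortest such path into a segment. In the \textit{Fagnano problem}, a closed path must touch the three sides of a triangle, and two reflections suffice.

Nath and Choudhary \cite{NC} recently carried the Fagnano problem over to nonconvex quadrangles. There one of the three sides is bent, and a competing triangle can lie in many different positions. Our purpose is to show that these positions need not be distinguished: the same two reflections solve the new problem.

\section{Classical Fagnano's Problem}

In an acute-angled triangle, the foot of each altitude is an interior point of the opposite side. The three feet are the vertices of the \emph{orthic triangle}.

\begin{theorem}[\textbf{Fagnano}]\label{classical}
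Among the triangles with one vertex on each side of an acute-angled triangle, the orthic triangle, and no other, has the least perimeter.
\end{theorem}

The best known proofs are those of Schwarz \cite[Section 4.5]{CG} and Fej\'er \cite[Chapter 6]{RT}, \cite[Problem 1.1.3]{AMS}. Fej\'er reflects one vertex of the inscribed triangle in the two sides that do not contain it. We shall not use Theorem~\ref{classical}; it is a special case of Lemma~\ref{key} below.

\subsection{Modern Variants and Applications}

The problem has been studied with weights on the sides of the inscribed triangle \cite{AP,HD}, and as a question about patrolling the boundary of a triangle \cite{GKP}. Shortest closed routes through several convex sets are treated in \cite{NCP}.

\subsection{From the Classical to the Generalized Fagnano Problem}

Convex quadrangles were considered by Mammana, Micale and Pennisi \cite{MMP}. For nonconvex quadrangles, both the problem and its solution are due to Nath and Choudhary \cite{NC}, whose proof is the only earlier one known to us. It uses Theorem~\ref{classical}, two comparison facts about triangles, and an upper bound on the perimeter of the orthic triangle. It then runs through nine cases and subcases. The first of these applies Fej\'er's reflections to the triangles that have a vertex at the reflex corner.

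We apply the reflections to every competing triangle. This removes the need for the four auxiliary results and for the division into configurations.

\medskip
\textbf{Notation.} We use the following conventions.
\begin{itemize}
\item $AB$ is a closed segment and $|AB|$ is its length. Lines and rays are named as such.
\item A point lies \emph{between} $A$ and $B$ if it belongs to $AB$ and is neither endpoint.
\item $\per(\triangle XYZ)=|XY|+|YZ|+|ZX|$, even when the three points are collinear or not distinct.
\end{itemize}

\section{The Generalized Fagnano Problem}

The problem of \cite{NC} can be put as follows.
\begin{quote}
A quadrangle $ABCD$ has acute interior angles at $A$, $B$, $D$ and a reflex interior angle at $C$. Minimize $\per(\triangle XYZ)$ over all $X\in AB$, $Y\in AD$ and $Z\in BC\cup CD$.
\end{quote}
We call such a triangle $XYZ$ \emph{admissible}. Since the angle at $C$ is reflex, $C$ is an interior point of $\triangle ABD$ (see Figure~\ref{fig:cases}).

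\section{Solution of the Generalized Fagnano Problem}

The solution is described by the following theorem.

\begin{theorem}[Nath and Choudhary {\cite[Theorem 4.1]{NC}}]\label{main}
Suppose that the quadrangle $ABCD$ has acute angles at $A$, $B$, $D$ and a reflex angle at $C$. Let $\ell$ be the line through $C$ perpendicular to $AC$.

(A) If $\ell$ meets the side $AB$ at $M$ and the side $AD$ at $N$, then the orthic triangle of $\triangle AMN$ is the unique admissible triangle of minimal perimeter.

(B) Otherwise $\ell$ misses one of these sides, which by symmetry we take to be $AB$. Let the line $BC$ meet $AD$ at $W$. Then the orthic triangle of $\triangle ABW$ is the unique admissible triangle of minimal perimeter.
\end{theorem}

\begin{figure}[H]
\centering
\begin{tikzpicture}[scale=0.95, every node/.style={font=\footnotesize}]
\begin{scope}
\fill[gray!15] (-2.7,0) rectangle (3.3,-1.8);
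\draw[dashed] (-2.7,0)--(3.3,0);
\draw[thick] (0,3)--(-2.1,-1.2)--(0,0)--(2.8,-1.2)--cycle;
\draw[dotted] (0,3)--(0,0);
\draw[thick,blue] (-0.8,1.4)--(0.923,1.615)--(0,0)--cycle;
\node[above] at (0,3) {$A$};
\node[below] at (-2.1,-1.2) {$B$};
\node[below] at (2.8,-1.2) {$D$};
\node[below] at (0.08,-0.3) {$C=H$};
\node[above left] at (-1.45,0) {$M$};
\node[above right] at (1.95,0) {$N$};
\node[left] at (-0.8,1.5) {$P$};
\node[right] at (0.923,1.7) {$Q$};
\node at (0.3,-2.2) {(A)};
\end{scope}
\begin{scope}[xshift=7.2cm]
\fill[gray!15] (-2.7,0) rectangle (3.3,-1.8);
\draw[dashed] (-2.7,0)--(3.3,0);
\draw[thick] (0,3)--(-1.5,0)--(0.9,0)--(2.8,-1.2)--cycle;
\draw[dotted] (0,3)--(0,0);
\draw[thick,blue] (-0.8,1.4)--(0.923,1.615)--(0,0)--cycle;
\node[above] at (0,3) {$A$};
\node[above left] at (-1.45,0) {$B$};
\node[below] at (2.8,-1.2) {$D$};
\node[below] at (0.8,0) {$C$};
\node[below] at (0,0) {$H$};
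\node[above right] at (1.95,0) {$W$};
\node[left] at (-0.8,1.5) {$P$};
\node[right] at (0.923,1.7) {$Q$};
\node at (0.3,-2.2) {(B)};
\end{scope}
\end{tikzpicture}
\caption{In both parts of Theorem~\ref{main}, the sides $BC$ and $CD$ lie in the shaded half-plane.}
\label{fig:cases}
\end{figure}

We need one lemma. Its proof, including the closing appeal to symmetry, is Fej\'er's argument, written out for a larger class of triangles.

\begin{lemma}\label{key}
Let $\triangle AUV$ be acute-angled, with angle $\alpha$ at $A$, and let $P\in AU$, $Q\in AV$, $H\in UV$ be the feet of its altitudes. Let $\Pi$ be the closed half-plane bounded by the line $UV$ that does not contain $A$. If $X$ is on the line $AU$, $Y$ is on the line $AV$, and $Z\in\Pi$, then
\[
\per(\triangle XYZ)\ge 2|AH|\sin\alpha,
\]
with equality if and only if $(X,Y,Z)=(P,Q,H)$.
\end{lemma}

\begin{proof}
Let $Z'$ and $Z''$ be the reflections of $Z$ in the lines $AU$ and $AV$ (see Figure~\ref{fig:lemma}). The product of these two reflections is a rotation about $A$ through $2\alpha<180^\circ$. Hence $\triangle Z'AZ''$ is isosceles, with legs of length $|AZ|$ and apex angle $2\alpha$. Also, $H$ is the unique point of $\Pi$ nearest to $A$. Therefore
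\begin{equation}\label{chain}
\begin{aligned}
\per(\triangle XYZ)&=|Z'X|+|XY|+|YZ''|\\
&\ge |Z'Z''| = 2|AZ|\sin\alpha \ge 2|AH|\sin\alpha .
\end{aligned}
\end{equation}

Equality holds exactly when $Z=H$ and the points $X$, $Y$ lie in this order on the segment $H'H''$. The rays $AH'$, $AU$, $AH$, $AV$, $AH''$ follow one another through a total angle of $2\alpha<180^\circ$. So this segment crosses first the line $AU$ and then the line $AV$, once each, say at $X_0$ and $Y_0$. Thus equality holds for $(X_0,Y_0,H)$ and for no other triple.

In particular, there is exactly one way to choose a point on each of the three side lines so that the perimeter is least, and the point chosen on the line $UV$ is the foot of the altitude from $A$. This last minimization problem treats the three vertices alike. Repeating the argument from $V$ and from $U$ therefore gives $X_0=P$ and $Y_0=Q$.
\end{proof}

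\begin{figure}[H]
\centering
\begin{tikzpicture}[scale=0.88, every node/.style={font=\footnotesize}]
\begin{scope}
\fill[gray!15] (-3.2,0) rectangle (3.2,-1.2);
\draw[thick] (0,3)--(-1.5,0)--(2,0)--cycle;
\draw (-1.5,0)--(-2.1,-1.2) (2,0)--(2.8,-1.2);
\draw[thick,red] (-0.5,2)--(1.6,0.6)--(0.4,-0.6)--cycle;
\draw[red,dashed] (-3.12,1.16)--(-0.5,2) (1.6,0.6)--(3.169,1.246);
\draw[dotted] (-3.12,1.16)--(0,3)--(3.169,1.246)--cycle;
\node[above] at (0,3) {$A$};
\node[above left] at (-1.45,0) {$U$};
\node[above right] at (2,-0.05) {$V$};
\node[above left] at (-0.4,1.95) {$X$};
\node[above] at (1.75,0.62) {$Y$};
\node[below] at (0.4,-0.6) {$Z$};
\node[below] at (-3.12,1.16) {$Z'$};
\node[below] at (3.25,1.2) {$Z''$};
\end{scope}
\begin{scope}[xshift=7.8cm]
\fill[gray!15] (-3.2,0) rectangle (3.2,-1.2);
\draw[thick] (0,3)--(-1.5,0)--(2,0)--cycle;
\draw (-1.5,0)--(-2.1,-1.2) (2,0)--(2.8,-1.2);
\draw[thick,blue] (-0.8,1.4)--(0.923,1.615)--(0,0)--cycle;
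\draw[blue,dashed] (-2.4,1.2)--(2.769,1.846);
\draw[dotted] (-2.4,1.2)--(0,3)--(2.769,1.846) (0,3)--(0,0);
\node[above] at (0,3) {$A$};
\node[above left] at (-1.45,0) {$U$};
\node[above right] at (2,-0.05) {$V$};
\node[above left] at (-0.65,1.38) {$X_0$};
\node[above right] at (0.8,1.62) {$Y_0$};
\node[below] at (0,0) {$H$};
\node[left] at (-2.4,1.2) {$H'$};
\node[below] at (2.85,1.8) {$H''$};
\end{scope}
\end{tikzpicture}
\caption{Lemma~\ref{key}: an arbitrary triangle (left) and the case of equality (right). The half-plane $\Pi$ is shaded.}
\label{fig:lemma}
\end{figure}

It remains to check that the quadrangle fits the lemma.

\begin{proof}[Proof of Theorem~\ref{main}]
Put $(U,V)=(M,N)$ in part (A) and $(U,V)=(B,W)$ in part (B). In both parts $UV$ is a chord of $\triangle ABD$ through the interior point $C$, with $U\in AB$ and $V\in AD$, and the line $UV$ avoids $A$. Let $H$ be the foot of the perpendicular from $A$ to this line.

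In part (A) we have $H=C$. In part (B), the points $A$ and $B$ lie strictly on the same side of $\ell$, so $\angle ACB$ is acute. Since $\angle ABC$ is acute too, $H$ lies between $B$ and $C$. In either part, then, $H$ lies on $BC$ and between $U$ and $V$. The right triangles $AHU$ and $AHV$ show that $\triangle AUV$ has acute angles at $U$ and $V$, and its angle at $A$ is acute by hypothesis. Its orthic triangle $PQH$ is admissible, because $P\in AU\subseteq AB$, $Q\in AV\subseteq AD$ and $H\in BC$.

The line $UV$ passes through $C$ and meets the segments $AB$ and $AD$. Hence the half-plane $\Pi$ of Lemma~\ref{key} contains $B$, $C$ and $D$, and so it contains $BC\cup CD$. The lemma thus applies to every admissible $\triangle XYZ$. It gives $\per(\triangle XYZ)\ge\per(\triangle PQH)$, with equality only for $(X,Y,Z)=(P,Q,H)$.
\end{proof}

Parts (A) and (B) are thus two instances of one rule: the third vertex of the minimal triangle is the point of $BC\cup CD$ nearest to $A$.

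\begin{remark}
By Lemma~\ref{key}, the minimal perimeter is exactly
\[
2|AH|\sin\angle A=
\begin{cases}
2|AC|\sin\angle A & \text{in part (A)},\\
2|AB|\sin\angle A\,\sin\angle B & \text{in part (B)}.
\end{cases}
\]
The upper bounds of \cite[Lemma 4.2 and Remark 4.3]{NC} follow as well. In any acute-angled $\triangle AUV$, the identity $|AH|=|AU|\sin\angle U$ and the law of sines give
\[
\per(\triangle PQH)=2|AH|\sin\alpha=2|UV|\sin\angle U\,\sin\angle V<2|UV|,
\]
and by symmetry the same bound holds with either of the other two sides.
\end{remark}

\end{document}
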